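# The Exact Cost of the Sum-Product Layer for Every Symmetry Subgroup

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the cost of the Sum-Product layer of $G$-invariant neural networks for every permutation group $G\le S_n$. We factorize the layer along a tree, and prove that the best tree uses exactly the minimum number of multiplications among all subtraction-free circuits. For large $n$ this number is at most $n2^n$ for every $G$, which is asymptotically sharp. Thus the $2^n\mathrm{poly}(n)$ bound for the permanent extends to all permutation groups. A tree of polynomially near-optimal cost can be found from generators of $G$, in time polynomial in the optimal cost. For matrix inputs, in contrast, every group requires $|G|^{\Omega(1)}$ operations under a standard complexity hypothesis.

## 1 Introduction

Summing over a group is the most general way to make a model invariant, and its cost decides which symmetries can be used. Maron et al. [1] obtained universal networks for all $G\le S_n$ using tensors of high order. Kicki, Skrzypczyński and Ozay [2] avoided these tensors with the network

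$$\Gamma(x)=f_{out}\Big(\sum_{g\in G}\prod_{j=1}^n\phi_j(x_{g(j)})\Big).$$

Their Sum-Product layer takes $m(n-1)$ multiplications per feature, where $m=|G|$, so they recommend it for groups of moderate order. The number of features needed to separate orbits is only linear in the input dimension [3]. The remaining obstacle is the factor $m$, which can be as large as $n!$.

Exact averaging of a black-box function does require a number of evaluations proportional to $m$ [4]. For products, however, $m$ is the wrong measure. The symmetry group of a complete binary tree with $n$ leaves has $2^{n-1}$ elements, yet its layer needs fewer than $n^2$ multiplications.

For $G=S_n$ the layer is the permanent. Ryser's formula [5] evaluates it in $O(n2^n)$ operations, and Jerrum and Snir [6] found its exact subtraction-free complexity. For general $G$ it is one of Schur's generalized matrix functions, and its max-plus version is NP-hard [7]. The closest general bound is due to Jaffke, de Oliveira Oliveira and Tiwary [8]. They give grammars of size $2^{O(k\Delta\log\Delta)}v^{O(k)}$ for groups induced by the automorphisms of a connected graph with $v$ vertices, treewidth $k$ and maximum degree $\Delta$. Luks [9] solved coset intersection in time $2^{O(n)}$. We know of no earlier $2^{O(n)}$ bound for summing or optimizing over an arbitrary permutation group.

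Our goal is to find the cost of the layer for each group, its worst case over all groups, and an algorithm that approaches it.

## 2 The Proposed Factorized Sum-Product Layer

Let $\Omega=\{1,\dots,n\}$. We consider one feature and put $y_{i,j}=\phi_j(x_i)$, so that the layer computes

$$\Sigma\Pi_G(y)=\sum_{g\in G}\prod_{j\in\Omega}y_{g(j),j}.$$

First, for $X\subseteq\Omega$, let $R(X)$ be the subgroup of $G$ that fixes every point outside $X$. Disjoint sets give commuting subgroups. For a partition $\Omega=X\sqcup Y\sqcup Z$, put

$$\kappa(X,Y,Z)=[G:R(X)R(Y)R(Z)].$$

A *schedule* is a rooted binary tree with leaf set $\Omega$. We identify each node with the set of leaves below it. A *chain* is a schedule that adds one point at a time. An internal node with children $X,Y$ costs $\kappa(X,Y,(X\cup Y)^c)$, and the cost of a schedule is the sum over its internal nodes. Let $\tau(G)$ be the least cost of a schedule.

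Second, define the partial features

$$F_X(g)=\sum_{r\in R(X)}\prod_{j\in X}y_{gr(j),j}.$$

Then $F_{\{j\}}(g)=y_{g(j),j}$ and $F_\Omega(1)=\Sigma\Pi_G(y)$. The *factorized layer* follows a schedule, using

$$F_{X\cup Y}(g)=\sum_{t\in R(X\cup Y)/R(X)R(Y)}F_X(gt)\,F_Y(gt).\tag{1}$$

It stores one value of $F_X$ for each left coset of $R(X)R(X^c)$. These cosets are the analogue of the states of a group code in Forney and Trott [10]. The function $\Gamma$ is unchanged, and so are its invariance and approximation properties.

A *subtraction-free circuit* is built from the variables by sums with positive weights and by products of two arguments. The following propositions are proved in the supplementary material. Logarithms are binary.

**Proposition 1.** *Over any commutative semiring, the factorized layer with an optimal schedule computes $\Sigma\Pi_G$ with $\tau(G)$ products and at most as many additions. Every subtraction-free circuit whose output has the same monomials as $\Sigma\Pi_G$ has at least $\tau(G)$ products.*

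**Proposition 2.** *For all sufficiently large $n$, every $G\le S_n$ has a chain of cost at most $n2^n$. The bound improves to $2^{0.98n}$ unless $G$ contains the alternating group on more than $n/2$ of the points. Moreover, $\tau(A_n)=(1-o(1))\,n2^n$.*

**Proposition 3.** *Given generators of $G$, a deterministic algorithm finds a schedule of cost $(n\,\tau(G))^{O(1)}$, in time polynomial in $\tau(G)$ and the input length.*

Hence a single algorithm evaluates the layer in polynomial time on every family of groups that has subtraction-free circuits of polynomial size. Proposition 2 also has consequences outside learning.

**Corollary.** *Given generators of any $G\le S_n$, each of the following takes $2^n\,\mathrm{poly}(\text{input length})$ operations:*

- *maximizing $\sum_j w_{g(j),j}$ over $g\in G$;*
- *counting the $g\in G$ for which each $g(j)$ lies in a prescribed list;*
- *evaluating $\sum_g\chi(g)\prod_jy_{g(j),j}$ for a character $\chi$ of degree one.*

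Last, let $G$ permute the rows and columns of a matrix input simultaneously. The layer then becomes

$$\Sigma\Pi^{(2)}_G(y)=\sum_{g\in G}\prod_{i,j\in\Omega}y_{(g(i),g(j)),(i,j)}.$$

**Proposition 4.** *For every $G\le S_n$, a Boolean circuit of size $s$ evaluating $\Sigma\Pi_G^{(2)}$ on $n^3$-bit integers yields a circuit of size $s+n^{O(1)}$ for the independence number of graphs on $\lfloor0.03\log m\rfloor$ vertices.*

Suppose that the independence number of $N$-vertex graphs requires circuits of size $2^{\Omega(N)}$, a nonuniform form of the exponential time hypothesis. Then $s\ge m^{\Omega(1)}-n^{O(1)}$. On matrices, direct summation is therefore optimal up to a polynomial for every group.

## 3 Analysis of Example Groups

### 3.1 Compared Groups

We consider direct products, wreath products and their subgroups. Scheduling each factor or block separately gives, for $H\le S_b$,

$$\tau(K\times H)\le\tau(K)+\tau(H)+1,\qquad \tau(K\wr H)\le\tau(H)+b^2\tau(K).$$

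If $H\le G$ has index $q$, then $H\cap R(X)$ has index at most $q$ in $R(X)$. So, at every node of a schedule,

$$\kappa_G\le q\,\kappa_H,\qquad \kappa_H\le q^2\kappa_G.\tag{2}$$

### 3.2 Results

Table 1 lists the resulting operation counts. The Rubik's cube group has index 12 in $(\mathbb Z_3\wr S_8)\times(\mathbb Z_2\wr S_{12})$. For $\mathbb Z_n$, every $R(X)$ with $X\ne\Omega$ is trivial, so the evaluation in [2] is already an optimal subtraction-free circuit.

*Table 1: Multiplications per feature.*

| Group | $n$ | Direct evaluation [2] | $\tau(G)$ |
|---|---|---|---|
| $\mathbb Z_n$ | any | $n(n-1)$ | $=n(n-1)$ |
| $S_5\times S_5$ | 10 | 129,600 | $\le151$ |
| Binary tree symmetries | $2^h$ | $2^{n-1}(n-1)$ | $\le 2(n^2-1)/3$ |
| Rubik's cube | 48 | $\approx2.0\cdot10^{21}$ | $<3.8\cdot10^6$ |
| $S_n$ | any | $n!\,(n-1)$ | $=n(2^{n-1}-1)$ [6] |

## 4 Conclusion

The subtraction-free cost of the Sum-Product layer is exactly $\tau(G)$. It can be approached algorithmically, and it is asymptotically largest for the alternating group. Propositions 2 and 3 use results that depend on the classification of finite simple groups. We have not optimized the threshold on $n$ in the former or the exponent in the latter.

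The lower bound of Proposition 1 does not cover circuits with subtraction. Planar Ising partition functions are instances of the layer and have Pfaffian formulas, so a classification for such circuits must account for them. That problem remains open.

## 5 Supplementary Material

### 5.1 Basic Properties of the Cost

Write $J(X)=R(X)R(X^c)$, $\kappa(X)=[G:J(X)]$ and $\lambda(X)=\log\kappa(X)$. A subscript indicates that $G$ is replaced by a subgroup. We write $G_{\{X\}}$ and $G_{(X)}$ for setwise and pointwise stabilizers.

For a partition $X,Y,Z$ of $\Omega$ we have $J(X)\cap J(Y)=R(X)R(Y)R(Z)$. Also, $\kappa(\{j\})$ is the orbit length of $j$. Hence

$$\kappa(X)\le\kappa(X,Y,Z)\le\kappa(X)\kappa(Y),\qquad\kappa(\{j\})\le n.\tag{3}$$

For arbitrary $X,Y$ we have $R(X)\cap R(Y)=R(X\cap Y)$ and $R(X)R(Y)\subseteq R(X\cup Y)$. So $\log|R(\cdot)|$ is supermodular, and $\lambda$ is nonnegative, symmetric and submodular.

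### 5.2 Proposition 1 and its Proof

The value $F_X(g)$ depends only on $gJ(X)$. Splitting $R(X\cup Y)$ into cosets gives (1). As $g$ runs over $G/J(X\cup Y)$, the elements $gt$ in (1) represent each coset of $R(X)R(Y)R(Z)$ once, where $Z=(X\cup Y)^c$. The node therefore uses $\kappa(X,Y,Z)$ products and fewer additions.

For the lower bound we use parse trees, as in [6]. A parse tree starts at the output and follows one argument of each sum and both arguments of each product. Since nothing cancels, every parse tree yields a monomial $y_g=\prod_jy_{g(j),j}$ with $g\in G$.

Fix one parse tree for each $g$. No gate occurs twice in it, since copying one of the two subtrees onto the other would produce a squared variable. Labelling each leaf by the second index of its variable turns the tree into a schedule $T_g$.

For a product gate $v$, let $E_v$ be the set of $g$ whose tree contains $v$. Discard the gates with $E_v=\emptyset$. For $g\in E_v$, the monomial $y_g$ splits into three factors, coming from the two arguments of $v$ and from the rest of the tree. Let $X,Y,Z$ be their sets of second indices.

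For $h\in E_v$, replacing any one factor of $y_g$ by the corresponding factor of $y_h$ gives another output monomial. Hence $X,Y,Z$ depend only on $v$, and we write $\kappa_v=\kappa(X,Y,Z)$. Moreover, the map that equals $h$ on $X$ and $g$ elsewhere lies in $G$, and likewise for $Y$ and $Z$. So $g^{-1}h\in R(X)R(Y)R(Z)$, which gives $|E_v|\le m/\kappa_v$. The number of products is thus at least

$$\sum_v\frac{\kappa_v|E_v|}{m}=\frac1m\sum_{g\in G}\mathrm{cost}(T_g)\ge\tau(G).\qquad\blacksquare$$

### 5.3 Proposition 2 and its Proof

We order the points so that an initial segment cuts few alternating composition factors. Every other factor contributes to $\kappa$ only if it occurs on both sides of the cut, which saves a square root.

Call a composition factor *large* if it is isomorphic to some $A_k$ with $k\ge7$. Let $\rho(E)$ be the product of the orders of the composition factors of $E$ that are not large. We use the following known facts.

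**Theorem A** ([11, Theorem 1.1, Corollaries 1.1 and 1.5] and the list of primitive groups of small degree, see [12]). *Let $L$ be a permutation group of degree $d$.*

1. *If $L$ has no large factor, then $|L|\le720^{(d-1)/5}\le2^{1.9(d-1)}$.*
2. *If $L$ is primitive, $d\ge49$ and $L\not\ge A_d$, then $|L|\le d^{\sqrt d}$.*
3. *If $L$ is primitive, $d<49$ and $L$ has a large factor, then $L$ is isomorphic to some $A_k$ or $S_k$, or else $d=16$ and $L$ is $2^4.A_7$ or $2^4.A_8$.*

**Step 1: locating the large factors.** A *head* of a finite group is a subnormal subgroup $P$ with a unique maximal normal subgroup $M(P)$, such that $P/M(P)\cong A_{k(P)}$ and $k(P)\ge7$. In any action of $P$, a nontrivial orbit has at least $k(P)$ elements. The next lemma goes back to Wielandt [13].

**Lemma 1.** *(a) If $N\trianglelefteq E$, the heads of $E$ not contained in $N$ correspond bijectively to the large factors of $E/N$, counted with multiplicity. The factor corresponding to $P$ is $P/M(P)$.*

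*(b) Two heads, neither containing the other, normalize each other.*

*Proof.* Suppose that a finite group maps onto a nonabelian simple group $T$. We claim that it has a unique minimal subnormal subgroup mapping onto $T$. Two distinct ones would lie in proper normal subgroups $N_1,N_2$. Then $N_1\cap N_2\supseteq[N_1,N_2]$ maps onto $T$, so it contains a minimal one. By induction in $N_1$ and in $N_2$, all three coincide, which proves the claim. By minimality, every proper normal subgroup of this subgroup lies in the kernel.

For (a), take a composition series through $N$. Assign to $P$ the first term $E_i$ containing it. Then $P$ maps onto $E_i/E_{i-1}$, and it is minimal with this property among subnormal subgroups. The claim, applied to each $E_i$, gives the bijection.

For (b), let $E=\langle P,P'\rangle$. The proper subnormal subgroup $P'$ lies in a proper normal subgroup $N$ of $E$, and $E=PN$. So the map $P\to P/M(P)$ extends to $E$. Uniqueness gives $P\trianglelefteq E$, and symmetrically $P'\trianglelefteq E$. $\square$

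The *support* of a subgroup is the set of points it moves. A head $P$ of $G$ is *crossed* if its support meets that of a head $P'$ which is incomparable with $P$ and has $k(P')\ge k(P)$. Two uncrossed heads with intersecting supports are comparable. So the supports of uncrossed heads form a $G$-invariant *laminar* family: any two are nested or disjoint.

**Step 2: paying for crossed heads.** Let $\mathcal T$ be any maximal $G$-invariant laminar family of nonempty sets. We view it as a tree with root $\Omega$ and singleton leaves, similar to the structure forests of [14]. An internal node $u$ has $d_u\ge2$ children, on which $G_{\{u\}}$ induces a group $L_u$. We have $\sum_u(d_u-1)=n-1$.

Either $L_u$ is primitive, or $d_u=2$ and $L_u=1$. Otherwise we could add the union of a nontrivial block or invariant set of children, together with its images. Consequently, for nodes $v\subsetneq u$, the orbit of $v$ under $G_{\{u\}}$ has length

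$$\prod_{v\subsetneq w\subseteq u,\ L_w\ne1}d_w\ \le\ n.\tag{4}$$

A head $P$ *acts at* $u$ if it stabilizes $u$ and moves a child of $u$. If $P$ moves $x$, it acts at the smallest $P$-invariant node $u(P,x)$ containing $x$. By Lemma 1(a) for $G_{\{u\}}$, the heads acting at $u$ give distinct large factors of $L_u$.

Call $u$ *plain* if $L_u$ has no large factor. Call a non-plain node *wide* if $d_u\ge49$ and $L_u\not\ge A_{d_u}$, and *single* otherwise. By Theorem A(3), at most one head acts at a single node. At such a node, either $\rho(L_u)\le2$, or $\rho(L_u)=d_u=16$.

**Lemma 2.** *The quantity*

$$\Lambda=\sum_u\log\rho(L_u)+\sum_{P\ \mathrm{crossed}}2\log|A_{k(P)}|$$

*can be distributed among the internal nodes so that each $u$ receives at most $1.9(d_u-1)$, and a single node receives $O(\log d_u)$.*

*Proof.* Node $u$ keeps the term $\log\rho(L_u)$. For each crossed $P$, choose a head $P'$ as in the definition and a point $x$ moved by both. Put $k=k(P)$, $u=u(P,x)$ and $u'=u(P',x)$. The term of $P$ is at most $2k\log(k/2)$. If $u$ is single, then $u\ne u'$, so there are three cases.

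(i) *$u$ is wide.* Give the term to $u$. Together with $\log\rho(L_u)$, such terms total at most $2\log|L_u|$.

(ii) *$u$ is single and $u\subsetneq u'$.* Spread the term evenly over the $P'$-orbit of $u$, which has at least $k(P')\ge k$ nodes. These nodes are single, and $P$ acts at each of them by Lemma 1(b). So a node $v$ receives at most one such share, of size at most $2\log(d_v/2)$.

(iii) *$u$ is single and $u'\subsetneq u$.* Spread the term evenly over the $G_{\{u\}}$-orbit of $u'$. A node $v$ in this orbit is not plain and has $d_v\ge k(P')\ge k$. If $u$ is the $i$-th single node above $v$, then by (4) the orbit has at least $7^{i-1}k$ nodes. Each $u$ supplies at most one $P$. So these shares total at most $\frac76\cdot2\log(d_v/2)$ at $v$.

Plain nodes receive no shares, and Theorem A(1) covers them. A single node of degree $d\ge7$ receives at most $\log\rho(L_u)+\frac{13}3\log(d/2)$. A wide node of degree $d\ge49$ receives at most $2\sqrt d\log d+\frac73\log(d/2)$.

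Both amounts are below $1.9(d-1)$. At $d=7$, $16$ and $49$ the comparisons are $8.9<11.4$, $17<28.5$ and $89.4<91.2$. On their ranges, both expressions in $d$ have slope below $1.9$. $\square$

**Step 3: choosing the tree.** Let $n$ be large. Call a head *huge* if $k(P)\ge n^{3/4}$. Call a node *huge* if $d_u\ge n^{3/4}$ and $L_u\ge A_{d_u}$. By (4), a path from the root contains at most one huge node.

By Theorem A(2), a huge head $P$ acts only at huge nodes. These have degree $k=k(P)$, and $P$ induces $A_k$ on their children. So distinct huge heads have disjoint supports, and huge heads are uncrossed.

Start with a maximal family $\mathcal T_0$ containing the supports of all uncrossed heads. The nodes at which a huge $P$ acts partition its support. On the children of each, $P$ acts with kernel $M(P)$. Since $A_k$ has exactly $k$ subgroups of index $k$, we may merge the children that have the same stabilizer in $P$. This partitions the support into $k$ *fibers* of equal size at most $n^{1/4}$, which $P$ permutes as $A_k$.

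We claim that the fibers and the supports of uncrossed heads together form a laminar family. It suffices to consider an uncrossed head $P'<P$. Its support meets a node $u$ at which $P$ acts. If the support is properly inside $u$, it lies in a fiber.

Suppose instead that it contains $u$. Then all $P$-conjugates of $P'$ are uncrossed, have equal order and have intersecting supports. Hence $P'\trianglelefteq P$. As $P$ is perfect and $|\mathrm{Out}(A_{k(P')})|=2$, conjugation maps $P$ onto the simple group $\mathrm{Inn}(P'/M(P'))$. The kernel must be $M(P)$, but it does not contain $P'$. This contradicts $P'\le M(P)$ and proves the claim.

Extend this invariant laminar family to a maximal one, $\mathcal T$. We check that every huge node $u$ of $\mathcal T$ is the support of a huge head, with the fibers as its children.

The orbit of $u$ has at most $n^{1/4}$ nodes, so the kernel $N$ of $G$ on this orbit has index less than $|L_u|$. Hence $N$ induces a nontrivial normal subgroup of $L_u$, which contains $A_{d_u}$. By Lemma 1(a), a head $P$ of $N$, and thus of $G$, acts at $u$ with $k(P)=d_u$. The node $u$ lies in the support of $P$ and is larger than a fiber. So it contains one fiber, and by $P$-invariance all of them. Its children have the same size as the fibers, so they are the fibers.

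**Step 4: bounding an initial segment.** Order $\Omega$ so that every node of $\mathcal T$ is an interval. Let $X$ be the initial segment ending at $x$. List the internal nodes with parents before children, beginning with the path to $x$. Let $G_i$ be the subgroup stabilizing every child of the first $i$ nodes.

Then $G_i\trianglelefteq G_{i-1}$, and $G_{i-1}/G_i$ embeds as a subnormal subgroup of $L_u$, where $u$ is the $i$-th node. Let $H$ be the term reached at the end of the path. It is subnormal in $G$, fixes $x$ and stabilizes $X$. Put $Q=H/J_H(X)$.

If we next list the remaining nodes inside $X$, we reach $R_H(X^c)$. So $\rho(Q)\le\prod\rho(L_u)$, with the product over those nodes. The same holds for the nodes inside $X^c$. Multiplying the two bounds gives $\rho(Q)^2\le\prod_u\rho(L_u)$.

By Lemma 1(a), the large factors of $Q$ come from distinct heads $P\le H$ not contained in $J_H(X)$. These heads are all crossed. Indeed, the support of an uncrossed $P\le H$ is an interval missing $x$, so it lies in $X$ or in $X^c$. Therefore $|Q|\le2^{\Lambda/2}$, and

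$$\kappa(X)\le\frac{[G:H]\;2^{\Lambda/2}}{[R(X):R_H(X)]\,[R(X^c):R_H(X^c)]}.\tag{5}$$

By (4), at most $\log n$ nodes on the path have $L_u\neq1$. Each of them that is not huge has $|L_u|\le n^{n^{3/4}}$. If the path has no huge node, then $[G:H]\le2^{o(n)}$, and Lemma 2 gives $\kappa(X)\le2^{0.95n+o(n)}$.

Now suppose that the path has a huge node, with head $P$ and $k$ fibers. Then $[G:H]\le k!\,2^{o(n)}$ and $\Lambda\le1.9(n-k)+O(\log n)$. Suppose that $j$ fibers precede the fiber of $x$. Choose a prime $p$ with $n^{1/4}<p\le2n^{1/4}$.

A $p$-cycle of fibers lifts to an element of $P$ of $p$-power order. This element fixes all other fibers pointwise, since they have fewer than $p$ points. If $j\ge p$, such lifts generate a subgroup of $R(X)$ inducing $A_j$ on the first $j$ fibers. Since $H$ stabilizes each fiber, we get $[R(X):R_H(X)]\ge j!/p!$, which also holds trivially for $j<p$.

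The same argument applies to the $k-1-j$ later fibers. Since $k!/(j!(k-1-j)!)\le k2^k$, inequality (5) yields

$$\kappa(X)\le2^{k+0.95(n-k)+o(n)}.$$

**Step 5: summing the costs.** If every huge node has $k\le n/2$, then by (3) the chain costs at most $2^{0.975n+o(n)}\le2^{0.98n}$.

Otherwise some huge head has $k>n/2$ fibers, which must be points. So $G\ge\mathrm{Alt}(S)$ for a $G$-invariant set $S$ of size $k$. A chain for $S_k$ costs $\sum_{i=1}^{k-1}k\binom{k-1}i=k(2^{k-1}-1)$. Since one of the three parts is always a singleton, a chain for $A_k$ costs at most twice as much. This settles the case $k=n$.

If $k<n$, the subgroup $\mathrm{Alt}(S)\times R(S^c)$ has index at most 2. We list $S$ first, continue with a best chain for $R(S^c)$, and apply (2). Let $c(n)$ be the largest cost of a best chain in degree $n$. For large $n$ we have shown

$$c(n)\le\max\Big\{n2^n,\ (n-1)2^n+2n+2\max_{s<n/2}c(s)\Big\}.$$

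Induction gives $c(n)=O(n2^n)$. Substituting this back gives $c(n)\le n2^n$ for large $n$.

Finally, $\kappa_{A_n}(X,Y,Z)\ge2\kappa_{S_n}(X,Y,Z)$ when at least two parts have two or more points. In the remaining cases $\kappa_{S_n}(X,Y,Z)\le n^2$. So $\tau(A_n)\ge2\tau(S_n)-2n^3$, and $\tau(S_n)=n(2^{n-1}-1)$ by Proposition 1 and [6]. $\blacksquare$

### 5.4 Proposition 3 and its Proof

We follow the splitting procedure of Oum and Seymour [15]. It assumes an integer-valued function, so that every cut has a small certificate. Lemma 3 supplies such certificates for the real-valued function $\lambda$. It rests on two known theorems.

**Theorem B** (Jordan, see [12]). *A primitive group is 2-transitive if it has a subgroup that fixes a nonempty set pointwise and is transitive on the remaining points, of which there are at least two.*

**Theorem C** (a special case of [16, Theorem 1.1]). *In a 2-transitive group of degree $d$ not containing $A_d$, every strictly decreasing chain of pointwise stabilizers has fewer than $5\log d$ steps.*

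**Lemma 3.** *There is an absolute constant $C$ such that, given $B\subseteq\Omega$, one can find in polynomial time a set $W\subseteq B$ with $|W|\le C\lambda(B)$ and*

$$\lambda(X)\ge\lambda(B)/C\qquad\text{whenever }W\subseteq X\subseteq B.$$

*Proof.* Let $K\le G$, and let $K'$ be the subgroup of $K$ stabilizing each set in a tuple $\mathbf S$. An element of $J_K(X)$ stabilizes a set exactly when both of its factors do. So $K'\cap J_K(X)=J_{K'}(X)$. In terms of orbits of the tuple, the *drop at $X$* is

$$\lambda_K(X)-\lambda_{K'}(X)=\log\frac{|K\mathbf S|}{|J_K(X)\mathbf S|}\ge0.$$

Suppose that $X\subseteq B$ and that each set in $\mathbf S$ is a block of $K$ meeting $X$. Then $R_K(X^c)$ fixes $\mathbf S$, so $J_K(X)\mathbf S\subseteq R_K(B)\mathbf S$. In this situation,

$$\text{the drop at }X\text{ is at least the drop at }B.\tag{6}$$

Start with $K=G$ and $W=\emptyset$. We shrink $K$ until it fixes $B$ pointwise, at which point $\lambda_K(B)=0$. A step with drop $\ell$ at $B$ will add at most $C\ell$ points to $W$. It will also have drop at least $\ell/C$ at every $X$ between $W$ and $B$. Summing over the steps proves the lemma.

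Suppose first that stabilizing some point $z\in B$ moved by $K$ gives $\ell=0$ or $\ell\ge1$. We stabilize it, and add it to $W$ if $\ell\geq1$. By (6), this step is valid.

Otherwise, take a nontrivial $K$-orbit $O$ meeting $B$. Every $R_K(B)$-orbit in $O\cap B$ has size strictly between $|O|/2$ and $|O|$. So $O\cap B$ is a single such orbit. Choose a system of $d\ge2$ blocks in $O$ on which $K$ induces a primitive group $L$. A block meeting $B^c$ is stabilized by $R_K(B)$. It is too small to contain $O\cap B$, so it misses $B$.

Thus $O\cap B$ is the union of a set $\Delta$ of $d-b$ blocks, where $0<b<d/2$. The image $U$ of $R_K(B)$ in $L$ is transitive on $\Delta$ and fixes the other blocks. By Theorem B, $L$ is 2-transitive. We stabilize every block in $\Delta$. The images of $\Delta$ form a 2-design, so Fisher's inequality gives

$$2^\ell=[L:L_{(\Delta)}]/|U|\ge[L:L_{\{\Delta\}}]\ge d.\tag{7}$$

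If $L\not\ge A_d$, then by Theorem C at most $5\ell$ of these blocks already give the same subgroup $K'$. We add one point from each of them and use (6). If $d\le C\ell$, we can instead add one point from every block in $\Delta$.

It remains to treat $L\ge A_d$ with $d>C\ell$. By (7),

$$2^{d/C}>2^\ell\ge\tfrac12\tbinom db\,[\mathrm{Sym}(\Delta):U]\ge[\mathrm{Sym}(\Delta):U].$$

A transitive group of large degree $s$ not containing $A_s$ has index $2^{\Omega(s)}$ in $S_s$. This follows from Theorem A(2) if it is primitive, and by counting partitions into equal blocks otherwise. So, for $C$ large enough, $U\ge\mathrm{Alt}(\Delta)$. Then $2^b\le\binom db\le2^\ell\le2\binom db$.

We add one point from each of $b\le\ell$ blocks in $\Delta$. A set $X$ between $W$ and $B$ now meets $j$ blocks, all in $\Delta$, with $b\le j\le d-b$. The group $J_K(X)$ preserves this set of $j$ blocks. Its orbit on our tuple therefore has size at most $j!(d-j)!/b!$, while the $K$-orbit has size at least $d!/(2\,b!)$. The drop at $X$ is at least $\log\binom dj-1\ge\ell-2\ge\ell/2$, because $\ell\ge\log d>\log C\ge4$.

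Each step at least halves $|K|$, and uses only standard polynomial-time computations of stabilizers and blocks [19]. $\square$

Put $D=3C+1$. We try $t=\lceil\log n\rceil,\lceil\log n\rceil+1,\dots$ in turn. Starting from $\Omega$, we repeatedly split a set $A$ with $|A|\ge2$ and $\lambda(A)\le Dt$ into two nonempty sets obeying the same bound. If $\lambda(A)\le(D-1)t$, we split off any point, which is valid by (3).

Otherwise, apply Lemma 3 to $B=A^c$, and put

$$f(S)=\min\{\lambda(X):S\subseteq X\subseteq B\}.$$

The function $f$ is subadditive, it is at most $t$ on singletons, and $f(W)>3t$. We look for a set $Y$ with

$$\lambda(Y)\le t,\qquad f(W\cap Y)>t,\qquad f(W\setminus Y)>t,$$

and move to the next $t$ if there is none.

Such a set exists once $2^t\ge\tau(G)$. By (3), all nodes of an optimal schedule then have $\lambda\le t$. A minimal node $Y$ with $f(W\cap Y)>t$ is not a leaf, so $f(W\cap Y)\le2t$. Hence $f(W\setminus Y)>t$.

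To find $Y$, we enumerate the $2^{O(t)}$ possibilities for $W\cap Y$ and perform three submodular minimizations for each. Distinct values of $\lambda$ differ by at least $1/n!$, so the ellipsoid method with polynomial precision does this exactly [17].

We have $\lambda(A\cup Y)=\lambda(B\setminus Y)\ge f(W\setminus Y)>t$. Submodularity then gives $\lambda(A\cap Y)<\lambda(A)$, and symmetrically $\lambda(A\setminus Y)<\lambda(A)$. Neither part equals $A$, so both are nonempty.

The procedure succeeds with $2^t\le2\max(n,\tau(G))$. By (3), its schedule costs at most $n2^{2Dt}$. $\blacksquare$

### 5.5 Proposition 4 and its Proof

We first find many bits of $g$ that can be set independently. The use of the Sauer–Shelah lemma to embed a hard problem follows [18].

Assume $m>1$. Take points $b_1,\dots,b_r$ whose successive stabilizers have indices $o_i\ge2$, with $\prod o_i=m$. Let $h_i:\Omega\to\{0,1\}^{\lceil\log o_i\rceil}$ be uniformly random functions. The string $h(g)=(h_i(g(b_i)))_i$ has length $M$, with $\log m\le M\le2\log m$.

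Let $g$ be uniform in $G$. Given $g(b_1),\dots,g(b_{i-1})$, the point $g(b_i)$ is uniform on $o_i$ values. The expected collision probability of its image under $h_i$ is at most $(2o_i-1)/o_i^2\le o_i^{-0.4}$. Entropy is at least minus the logarithm of the collision probability. By the chain rule and Jensen's inequality, some choice of the $h_i$ gives $h(g)$ entropy at least $0.4\log m\ge M/5$.

Hence $h$ takes at least $2^{M/5}>\sum_{j\le0.03M}\binom Mj$ values. By the Sauer–Shelah lemma, some $N=\lfloor0.03\log m\rfloor$ of its bits jointly take all $2^N$ values. Write these bits as $\beta_v(g(p_v))$ for $1\le v\le N$, where $p_v\in\Omega$.

Given a graph on $\{1,\dots,N\}$, define $y_{(a,a'),(i,j)}$ as follows.

- It is $0$ if some edge $vw$ has $p_v=i$, $p_w=j$ and $\beta_v(a)=\beta_w(a')=1$.
- Otherwise, it is $1$ if $i\ne j$.
- Otherwise, it is $(m+1)^e$, where $e$ counts the $v$ with $p_v=i$ and $\beta_v(a)=1$.

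Put $I_g=\{v:\beta_v(g(p_v))=1\}$. The term of $g$ equals $(m+1)^{|I_g|}$ if $I_g$ is independent, and $0$ otherwise. Every vertex set occurs as some $I_g$. So the output lies in $[(m+1)^\alpha,(m+1)^{\alpha+1})$, where $\alpha$ is the independence number. Preparing the inputs and reading off $\alpha$ takes $n^{O(1)}$ gates. $\blacksquare$

### 5.6 Computational Efficiency Analysis

It remains to build the layer and prove the Corollary. Generators and orders of the groups $R(X)$, as well as canonical coset representatives, are computable in polynomial time [19]. The cosets in (1) can therefore be enumerated by breadth-first search, in polynomial time per product. This is done once per group, and all features share the result.

The cost of adding a point to a chain depends only on that point and on the set already added. A cheapest chain is thus a shortest path in the lattice of subsets of $\Omega$, and can be found in $2^n\,\mathrm{poly}(n)$ time. By Proposition 2, its cost is $O(n2^n)$.

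Evaluating (1) in the max-plus semiring gives the first item of the Corollary. Evaluating it on zeros and ones gives the second. For the third, insert the weight $\chi(r)$ in the definition of $F_X$ and the weight $\chi(t)$ in (1). Then $F_X(grr')=\chi(r)^{-1}F_X(g)$ for $r\in R(X)$ and $r'\in R(X^c)$, so one stored value per coset still suffices. $\blacksquare$
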